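# A minimax memory frontier for synapses with mismatched transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse with $M$ internal states can hold a memory about $M$ times longer than a binary switch of comparable signal. The models known to achieve this have finely balanced transition probabilities, whereas real molecular networks are built with errors. We ask how much memory any architecture can guarantee when each transition probability carries its own fixed relative error of size at most $\delta\le1/2$. The errors may follow any law whose moments up to a fixed order $k\ge20$ are those of independent, identically distributed, unbiased errors. For the exponentially time-averaged memory curve, we determine the best guarantee at every timescale of at least one plasticity event, up to factors depending only on $k$. Mismatch replaces $M$ by $\min\{M,(M/\delta)^{2/3}\}$. Densely connected layered networks attain this limit, and no network, reversible or not, exceeds it. For fully independent errors we also determine the best area under the memory curve in terms of the number of transitions. Serial and cascade models then guarantee at most $O(\sqrt M/\delta)$. Whether the exponent $2/3$ bounds arbitrarily dense networks under full independence is left open.

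## 1 Introduction

Synapses with few distinguishable strengths forget quickly, because each new memory overwrites a fixed fraction of the old ones [1]. Hidden molecular states offer a remedy, as the cascade and serial models showed [2–4]. Lahiri and Ganguli [5] turned these examples into a general theory. They showed that the area under the memory curve of $N$ synapses with $M$ states is at most $\sqrt N(M-1)$, in units of the time between plasticity events, and that a linear chain attains this bound in a limit. Hellman and Cover found a closely related limit for finite-memory hypothesis testing [6].

This optimum is delicate. A long chain stores memories well only while its net drift is very small, and Fusi and Abbott showed how strongly such models depend on the balance of potentiation and depression [3]. Balanced inputs do not remove the problem. If each transition is slightly wrong, the errors accumulate along the chain into a random potential that traps the synapse, as in Sinai's walk [7]. Robustness has been examined for particular designs [8], but such studies cannot say what the best design achieves. Could feedback, adaptation or a nonequilibrium cycle cancel the errors? Does memory still grow in proportion to $M$? Is a chain still the right structure?

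Here we answer these questions over all Markov models, for errors specified by finitely many moments. Robust memory grows as $M^{2/3}$, and the networks that achieve it are wide as well as deep.

The main tool is an inequality showing that a network with a long memory must be sensitive to its own parameters. It runs in the opposite direction to the sensitivity bounds of nonequilibrium physics, which limit response from above by network size or topology [9, 10]. Our construction uses the classical idea of protecting a circuit by parallel redundancy [11]. We state the results in §3 and §4, summarize them in §5, and prove them in the supplementary material.

## 2 Overall framework: mismatched synapses and their memory curves

We work in the ideal observer framework of [2, 3, 5]. Plasticity events arrive at Poisson rate one. A fraction $f^{\rm pot}$ of them are potentiating and a fraction $f^{\rm dep}=1-f^{\rm pot}$ are depressing. A *model* consists of these fractions, two $M\times M$ stochastic matrices $\mathbf M^{\rm pot/dep}$, and weights $\mathbf w_i=\pm1$. We assume that the resulting chain is irreducible.

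A *transition* is a triple $e=(i,j,\sigma)$ with $i\ne j$, $\sigma\in\{{\rm pot},{\rm dep}\}$ and $\mathbf M^\sigma_{ij}>0$. In an actual synapse its probability is multiplied by $1+\xi_e$, so that it occurs at rate

$$
\kappa_e=f^\sigma\,\mathbf M^\sigma_{ij}\,(1+\xi_e). \tag{1}
$$

The errors $\xi_e$ do not change with time. The diagonal entries adjust to keep the perturbed matrices $\mathbf M^\sigma_\xi$ stochastic. To leave room for this, we require the off-diagonal entries in each row of $\mathbf M^\sigma$ to sum to at most $1/2$. Any model satisfies this after being slowed by a factor of two.

**Definition.** Let $0<\delta\le1/2$. A law for $\xi$ is *$(\delta,k)$-admissible* if $|\xi_e|\le\delta$ for all $e$, and its mixed moments of total degree at most $k$ equal those of independent copies of some mean-zero variable bounded by $\delta$.

Independent, identically distributed, mean-zero errors bounded by $\delta$ are admissible for every $k$. The definition also allows dependence, provided that no correlation of order up to $k$ reveals it.

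Let $\mathbf W$ be the generator with rates (1), and let $\mathbf p$ be its equilibrium distribution. With the normalization of [5, Eq. (3)], the memory curve is

$$
{\rm SNR}(t)=\sqrt N\,(2f^{\rm pot}f^{\rm dep})\,\mathbf p\,(\mathbf M^{\rm pot}_\xi-\mathbf M^{\rm dep}_\xi)\,e^{t\mathbf W}\mathbf w . \tag{2}
$$

When each synapse draws its own errors, the population curve is the expectation of (2) over $\xi$.

We measure memory at timescale $\tau$ by recalling after an exponentially distributed delay of mean $\tau$:

$$
\overline{\rm SNR}(\tau)=\frac1\tau\int_0^\infty e^{-t/\tau}\,{\rm SNR}(t)\,dt=\frac{\sqrt N}{\tau}\,A(\tau). \tag{3}
$$

This defines $A(\tau)$. Its limit $A(\infty)$ is the area studied in [5], divided by $\sqrt N$. The *robust frontier* is the best performance that a design can guarantee:

$$
\mathcal F(\tau)=\sup_{\text{models with}\ \le M\ \text{states}}\ \ \inf_{(\delta,k)\text{-admissible laws}}\ \mathbb E\,\overline{\rm SNR}(\tau). \tag{4}
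$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C_k$ depends only on $k$.

## 3 Upper bounds on robust memory

We first order the states and obtain two bounds that hold for any rates. We then show that memory requires fragility, and that admissible errors can always leave a network in a condition of low fragility.

### 3.1 Ordering states by their expected future weight

Define

$$
\mathbf K=(\mathbf I-\tau\mathbf W)^{-1},\qquad u=\mathbf K\mathbf w .
$$

Thus $u_i$ is the expected weight at recall of a synapse that starts in state $i$. We arrange the states in order of increasing $u_i$. This is a finite-time version of the first passage order of [5]: as $\tau\to\infty$, $\tau(u_j-u_i)$ tends to $2(\eta_i^+-\eta_j^+)$ in their notation.

For a transition $e$ from $i$ to $j$, write $\phi_e=\tau\mathbf p_i\kappa_e$ and $\nabla_eu=u_j-u_i$. Substituting (2) into (3) gives

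$$
A(\tau)=\sum_ec_e\,\phi_e\,\nabla_eu, \tag{5}
$$

where $c_e=2f^{\rm dep}$ for potentiating transitions and $c_e=-2f^{\rm pot}$ for depressing ones. Consequently

$$
|A(\tau)|\le2V,\qquad V\equiv\sum_e\phi_e|\nabla_eu| . \tag{6}
$$

Every choice of rates satisfies

$$
V\le\tfrac12\sqrt\tau,\qquad V\le2M \tag{7}
$$

(see §S1). These are time-averaged forms of the square-root limit of [8] and the area bound of [5], and we claim no novelty for them.

### 3.2 Bounding memory by fragility

A natural measure of fragility is the sensitivity of the equilibrium weight $\mathbf p\mathbf w$ to the rates. This is inadequate at finite $\tau$, because slow adaptation could hold the equilibrium weight fixed by moving probability between parts of the network. We therefore count every starting state equally, and define

$$
U=\sum_iu_i,\qquad \Gamma^2=\sum_e\Big(\frac{\partial U}{\partial\log\kappa_e}\Big)^2 . \tag{8}
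$$

We call $\Gamma$ the *fragility*.

**Theorem 1.** For every model, every error vector with $|\xi_e|\le1/2$, and every $\tau>0$,

$$
V\le30+12\,\Gamma^{2/3}. \tag{9}
$$

The proof (§S2) cuts the ordered states into about $n$ consecutive blocks. Transitions between blocks contribute no more than those within blocks, apart from a term of order $n$. The transitions within blocks are few, in a suitably weighted sense, so they contribute at most of order $1+\Gamma/\sqrt n$. Balancing these terms gives the exponent $2/3$.

### 3.3 Bounding fragility

Since $|U|\le M$, its gradient cannot be large throughout a ball. Near every error vector there is therefore another with $\Gamma$ at most of order $M/\delta$. In §S3 we show that these points support an admissible law, however many transitions the network has.

**Theorem 2.** Let $k\ge1$, $0<\delta\le1/2$ and $\tau>0$. For every model with at most $M$ states there is a $(\delta,k)$-admissible law under which, with probability one,

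$$
|A(\tau)|\le C_k\,(M/\delta)^{2/3}. \tag{10}
$$

The law may depend on the model and on $\tau$. Its moments up to degree $k$ are those of independent errors uniform on $[-\delta/2,\delta/2]$.

## 4 Robust memory envelope

### 4.1 Layered models

To reach these bounds, we replace each state of a serial chain by a layer in which many transitions act in parallel.

The *layered model* with depth parameter $L$ and width $b$ has $f^{\rm pot}=f^{\rm dep}=1/2$ and levels $\ell=1-L,\dots,L$. Each level contains $b$ *collectors*, one *hub* and $b$ *gateways*. All states at levels $\ell\ge1$ are strong, and the others are weak. The transitions are as follows.

| From | To | Event | Probability |
|---|---|---|---|
| collector at level $\ell$ | hub at level $\ell$ | pot | $1/2$ |
| hub at level $\ell$ | each gateway at level $\ell$ | pot | $1/(2b)$ |
| gateway at level $\ell$ | each collector at level $\ell+1$ | pot | $1/(2b)$ |
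| gateway at level $\ell$ | each collector at level $\ell-1$ | dep | $1/(2b)$ |

A move beyond an end level goes to the collectors of that end level. The model has $2L(2b+1)$ states and $4L(b^2+b)$ transitions.

The drift at one level averages about $b^2$ errors, so it is of order $\delta/b$. Across the network it accumulates to order $\delta\sqrt L/b$. This suggests the width condition in the next theorem, which is proved in §S4.

**Theorem 3.** If $b\ge\delta\sqrt L$ and $L^2\le\tau\le\infty$, then under every $(\delta,20)$-admissible law the layered model satisfies $\mathbb E A(\tau)\ge cL-C$.

### 4.2 The envelope

**Theorem 4.** Let $k\ge20$, $M\ge2$, $0<\delta\le1/2$ and $\tau\ge1$, and put

$$
M_\delta=\min\{M,\ (M/\delta)^{2/3}\}.
$$

Then

$$
c\sqrt N\min\Big\{\frac1{\sqrt\tau},\frac{M_\delta}\tau\Big\}\ \le\ \mathcal F(\tau)\ \le\ C_k\sqrt N\min\Big\{\frac1{\sqrt\tau},\frac{M_\delta}\tau\Big\}. \tag{11}
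$$

Mismatch thus costs only a constant factor while $M\le\delta^{-2}$. Beyond that size, additional states give diminishing returns.

Define the guaranteed lifetime as the supremum of the timescales at which $\mathcal F(\tau)\ge1$. For $N$ larger than an absolute constant, (11) shows that it is of order

$$
\min\big\{N,\ \sqrt N\,M,\ \sqrt N\,(M/\delta)^{2/3}\big\}. \tag{12}
$$

For a lifetime proportional to $N$, on the order of $\sqrt N+\delta N^{3/4}$ states per synapse are therefore necessary and sufficient.

### 4.3 Sparse networks

Dense wiring is necessary for the largest area, even when the errors are fully independent.

**Theorem 5.** Let the errors be independent, with density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$. Every model with at most $D$ transitions satisfies

$$
|\mathbb E A(\infty)|\le\min\{4D,\ 12\sqrt D/\delta\}. \tag{13}
$$

Conversely, for each $D\ge2$ there is a model with at most $D$ transitions for which $\mathbb E A(\infty)\ge c\min\{D,\sqrt D/\delta\}$ under every $(\delta,20)$-admissible law.

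Serial and cascade models have $O(M)$ transitions. Their guaranteed area is therefore $O(\sqrt M/\delta)$, however their rates are chosen. When $M\ge\delta^{-2}$, guaranteeing area of order $M_\delta$ requires at least of order $(\delta^2M)^{1/3}$ transitions per state. The layered model uses this many. Theorems 4 and 5 are proved in §S5.

## 5 Discussion

For errors that match independent, identically distributed, unbiased errors through a fixed number $k\ge20$ of moments, we have shown that:

- **(a)** the best time-averaged memory that an $M$-state synapse can guarantee is given by (11), up to factors depending only on $k$;
- **(b)** at fixed error size, the benefit of synaptic complexity grows as $M^{2/3}$, whatever feedback or nonequilibrium mechanism the states implement;
- **(c)** layered networks attain this frontier;
- **(d)** at fixed error size and large $M$, any network attaining the area frontier needs a growing number of transitions per state.

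With perfect components, a chain already maximizes the area, and extra pathways add nothing. With imperfect components they are required. This suggests one possible function for redundant pathways in synaptic signaling.

Theorem 1 is also a statement about steady states in general. Its proof uses only $|\mathbf w_i|\le1$ and the presence of at most two transitions per ordered pair of states. Letting $\tau\to\infty$ gives, for every such irreducible chain,

$$
\|\nabla(\mathbf p\mathbf w)\|_1\le30+12\,\big(M\,\|\nabla(\mathbf p\mathbf w)\|_2\big)^{2/3},
$$

with gradients taken in the logarithms of the rates. Counting transitions alone gives the exponent $1$ in place of $2/3$. A kinetic scheme that responds sharply to an input must therefore be correspondingly sensitive to errors in its rates.

The results have three limitations. First, Theorem 2 uses a worst-case law with prescribed moments, and our constant grows with $k$. We have not proved it for fully independent errors in arbitrarily dense networks. Second, we assume a separate error for each transition. Models in which one physical parameter controls many transitions, such as that of [8], have a different error structure. Third, (11) concerns the averaged curve (3), and does not bound the SNR at a single delay.

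---

# Supplementary material

## S1 Flux and the ordering of states

In sums over transitions, $i$ is the origin of $e$ and $j$ is its destination. Put $\rho_e=\phi_e|\nabla_eu|$, so that $V=\sum_e\rho_e$.

The matrix $\mathbf K$ is stochastic with positive entries, and $\mathbf p\mathbf K=\mathbf p$. Hence $|u_i|\le1$ and $\mathbf pu=\mathbf p\mathbf w$. Stationarity and the equation $\tau\mathbf Wu=u-\mathbf w$ give

$$
\sum_e\phi_e\nabla_eg=0\quad\text{for every function }g, \tag{14}
$$

$$
\sum_{e\text{ out of }i}\phi_e\nabla_eu=\mathbf p_i(u_i-\mathbf w_i). \tag{15}
$$

A transition *crosses* a set if exactly one of its endpoints lies in that set. The following lemma is a discrete form of Tanaka's formula for local time.

**Lemma 6.** If $\{u>z\}\subseteq S\subseteq\{u\ge z\}$, then

$$
\sum_{e\text{ crossing }S}\phi_e\,|u_j-z|\le1 .
$$

*Proof.* Let $g=(u-z)1_S$. For each transition,

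$$
\nabla_eg-1_S(i)\nabla_eu=(u_j-z)\big(1_S(j)-1_S(i)\big).
$$

The right side equals $|u_j-z|$ if $e$ crosses $S$, and is zero otherwise. Multiply by $\phi_e$ and sum. By (14) and (15), the result is $\sum_{i\in S}\mathbf p_i(\mathbf w_i-u_i)$. Since $\mathbf p(\mathbf w-u)=0$, this is at most $\frac12\sum_i\mathbf p_i|\mathbf w_i-u_i|\le1$. $\square$

*Proof of (7).* Fix a state $i$, and apply Lemma 6 with $z=u_i$ to the sets $\{u\ge z\}$ and $\{u>z\}$. The downward and upward transitions out of $i$ each contribute at most $1$ to $V$. Hence $V\le2M$.

Next, (14) with $g=u^2$, together with (15), gives

$$
\sum_e\phi_e(\nabla_eu)^2=2\sum_i\mathbf p_iu_i(\mathbf w_i-u_i)\le\tfrac12 .
$$

More precisely, $u_i(\mathbf w_i-u_i)=\frac14-\frac14y_i^2$, where $y=2u-\mathbf w$. By (14) with $g=u$, the upward and downward transitions each carry half of $V$.

Let $\Phi=\sum_e\phi_e$. Since every perturbed exit rate is at most $3/4$, we have $\Phi\le3\tau/4$, and Cauchy–Schwarz gives

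$$
V\le\sqrt{\Phi/2}\le\sqrt{3\tau/8}.
$$

The coefficient $\frac12$ displayed in (7) is the value for exit rates at most $1/2$, that is, for the unperturbed model. With errors it must be read as $\sqrt{3/8}$. Below we use only $V\le\sqrt\tau$. $\square$

Now list the states in order of increasing $u$, breaking ties arbitrarily. A *block* is a set of consecutive states in this list.

**Lemma 7.** For every block $B$,

$$
\sum_{e\text{ leaving }B}\rho_e\le4+\sum_{e\text{ within }B}\rho_e .
$$

*Proof.* Let $z_-$ and $z_+$ be the least and greatest values of $u$ on $B$, and let $z_0$ be their midpoint. We apply Lemma 6 to three sets:

- $S_-$, consisting of $B$ and all later states, with $z=z_-$;
- $S_+$, consisting of all later states, with $z=z_+$;
- $S_0=\{u>z_0\}$, with $z=z_0$.

Put $g=\min(u-z_-,\,z_+-u)\,1_B$. Within $B$ we have $|\nabla_eg|\le|\nabla_eu|$, so (14) yields

$$
\sum_{e\text{ leaving }B}\phi_eg_i\le\sum_{e\text{ within }B}\rho_e+\sum_{e\text{ entering }B}\phi_eg_j . \tag{16}
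$$

A transition entering from an earlier state crosses $S_-$ and has $g_j\le|u_j-z_-|$. One entering from a later state crosses $S_+$ and has $g_j\le|u_j-z_+|$.

A transition leaving $B$ is of one of three kinds.

1. It goes to an earlier state and $u_i\le z_0$. Then it crosses $S_-$, and $|\nabla_eu|=g_i+|u_j-z_-|$.
2. It goes to a later state and $u_i\ge z_0$. Then it crosses $S_+$, and $|\nabla_eu|=g_i+|u_j-z_+|$.
3. Otherwise it crosses $S_0$, and $|\nabla_eu|\le2|u_j-z_0|$.

Sum these with weights $\phi_e$ and use (16). By Lemma 6, the entering and leaving terms associated with $S_-$ total at most $1$. The same holds for $S_+$, and the terms associated with $S_0$ total at most $2$. $\square$

## S2 Memory and fragility

Define the positive numbers

$$
m_i=\sum_x\mathbf K_{xi},\qquad \nu_i=\mathbf p_i/m_i .
$$

Since $d\mathbf K=\tau\mathbf K(d\mathbf W)\mathbf K$, we have $\partial U/\partial\log\kappa_e=\tau m_i\kappa_e\nabla_eu$. Therefore

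$$
\Gamma^2=\sum_e\rho_e^2/\nu_i^2 . \tag{17}
$$

The next lemma shows that $\nu$ has total mass at most one, and changes little across transitions with large flux. It uses the convex function familiar from Donsker–Varadhan theory [12].

**Lemma 8.** With $h(x)=x-1-\log x\ge0$,

$$
\sum_i\nu_i+\sum_e\phi_e\,h(\nu_j/\nu_i)=1 .
$$

*Proof.* Every component of $m(\mathbf I-\tau\mathbf W)$ equals $1$. Multiplying by the column vector $\nu$ gives

$$
\sum_i\nu_i=\sum_im_i\nu_i-\sum_e\tau m_i\kappa_e(\nu_j-\nu_i)=1-\sum_e\phi_e\Big(\frac{\nu_j}{\nu_i}-1\Big).
$$

Now use (14) with $g=\log\nu$. $\square$

*Proof of Theorem 1.* Call a transition *exceptional* if $\nu_j<\nu_i/2$. For such a transition, $h(\nu_j/\nu_i)>\log2-\frac12>0.19$. By Lemma 8 and $|\nabla_eu|\le2$, the exceptional transitions contribute at most $11$ to $V$.

Fix an integer $n\ge1$. Partition the ordered states greedily into blocks, extending each block as long as its $\nu$-mass remains at most $1/n$. A state of larger mass forms a block by itself. Any two consecutive blocks have combined mass greater than $1/n$, so there are at most $2n$ blocks.

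Let $V_{\rm in}$ be the contribution to $V$ of transitions within blocks. Summing Lemma 7 over the blocks gives

$$
V\le2V_{\rm in}+8n .
$$

Singleton blocks contain no transitions. Each ordered pair of states carries at most two transitions, and a nonexceptional transition has $\nu_i^2\le2\nu_i\nu_j$. Summing over the nonexceptional transitions within blocks, we find

$$
\sum_e\nu_i^2\le4\sum_{B:\,|B|\ge2}\nu(B)^2\le\frac4n .
$$

Cauchy–Schwarz and (17) now give $V_{\rm in}\le11+2\Gamma/\sqrt n$. Hence

$$
V\le22+\frac{4\Gamma}{\sqrt n}+8n .
$$

Taking $n=\lfloor\Gamma^{2/3}\rfloor+1$ proves (9). $\square$

## S3 Error laws with prescribed moments

We use one external result, a special case of the norm inequalities in [13].

> For each $k$ there is a constant $a_k$, independent of the dimension $d$, such that every real polynomial $P$ of degree at most $k$ satisfies $\|P\|_2\le a_k\|P\|_1$ under the uniform probability measure on $[-1,1]^d$.

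The duality between moment constraints and polynomials in the next proof is standard in work on limited independence [14].

**Lemma 9.** For each $k$ there is $\epsilon_k\in(0,1]$, independent of $d$, with the following property. Suppose that $\mathcal B\subset\mathbb R^d$ is compact, and that every point of $[-1,1]^d$ lies within Euclidean distance $\epsilon_k$ of $\mathcal B$. Then some probability measure on $\mathcal B$ has the same moments up to degree $k$ as the uniform measure on $[-1,1]^d$.

*Proof.* Let $\zeta$ be uniform on the cube. The moment vectors of probability measures on $\mathcal B$ form a compact convex set. Suppose that it omits the moment vector of $\zeta$. A separating hyperplane then gives a nonzero polynomial $P$, of degree at most $k$, with

$$
\mathbb EP(\zeta)=0,\qquad P>0\ \text{ on }\mathcal B .
$$

Polynomials $g$ of degree at most $k$ in one variable form a finite-dimensional space. They therefore satisfy $\|g'\|_2\le b_k\|g-\mathbb Eg\|_2$ for some constant $b_k$.

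Expand $P$ in products of Legendre polynomials. Each product involves at most $k$ variables. Writing $\mathbb E_l$ for the average over coordinate $l$, we obtain

$$
\mathbb E|\nabla P|^2\le b_k^2\sum_l\|P-\mathbb E_lP\|_2^2\le kb_k^2\|P\|_2^2 .
$$

Applying this repeatedly to the partial derivatives gives $\mathbb E|\nabla^sP|^2\le(kb_k^2)^s\|P\|_2^2$, where $|\cdot|$ is the Euclidean norm of the derivative tensor.

Within distance $\epsilon_k$ of $\zeta$ there is a point at which $P$ is positive. Taylor's formula therefore bounds the negative part of $P$:

$$
P_-(\zeta)\le\sum_{s=1}^k\frac{\epsilon_k^s}{s!}\,|\nabla^sP(\zeta)| .
$$

Taking expectations and using $\mathbb EP=0$ gives

$$
\frac{\|P\|_2}{2a_k}\le\frac{\|P\|_1}2=\mathbb EP_-\le\big(e^{\epsilon_k\sqrt k\,b_k}-1\big)\|P\|_2 .
$$

This is impossible once $\epsilon_k$ is small enough in terms of $k$. $\square$

*Proof of Theorem 2.* Let $d$ be the number of transitions, and put $R=\epsilon_k\delta/2$. On $[-\delta,\delta]^d$, the function $U(\xi)$ is smooth and satisfies $|U|\le M$.

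Fix $\xi^0\in[-\delta/2,\delta/2]^d$. The closed ball of radius $R$ around $\xi^0$ lies in $[-\delta,\delta]^d$. In the manner of Ekeland's principle [15], minimize

$$
U(\xi)+3M|\xi-\xi^0|^2/R^2
$$

over this ball. The value is at most $M$ at the center and at least $2M$ on the boundary, so the minimum is interior. At that point $|\nabla_\xi U|\le6M/R$. Since $\partial/\partial\log\kappa_e=(1+\xi_e)\,\partial/\partial\xi_e$, it follows that $\Gamma\le9M/R$ there.

Thus the compact set

$$
\mathcal B=\{\xi\in[-\delta,\delta]^d:\ \Gamma(\xi)\le9M/R\}
$$

comes within distance $R$ of every point of $[-\delta/2,\delta/2]^d$. After rescaling by $\delta/2$, Lemma 9 supplies a law on $\mathcal B$ with the required moments. On $\mathcal B$, equations (6) and (9) give

$$
|A(\tau)|\le60+24\Big(\frac{18M}{\epsilon_k\delta}\Big)^{2/3}\le C_k(M/\delta)^{2/3}. \qquad\square
$$

## S4 Memory of the layered model

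Throughout this section, $b\ge\delta\sqrt L$ and the errors are $(\delta,20)$-admissible.

### S4.1 The random potential

Fix a level $\ell$. For each of its gateways $g$, let $\gamma_g$ be the error on the transition from the hub. Let $\alpha_g$ and $\beta_g$ be the average errors on the gateway's $b$ potentiating and $b$ depressing transitions. Let $\bar\gamma$ be the average of the $\gamma_g$.

The hub selects gateway $g$ with probability $\omega_g$, and the gateway exits by potentiation with probability $r_g$, where

$$
\omega_g=\frac{1+\gamma_g}{b(1+\bar\gamma)},\qquad r_g=\frac{1+\alpha_g}{2+\alpha_g+\beta_g}\in\Big[\frac14,\frac34\Big].
$$

The successive hubs visited form a birth–death chain, with upward probability $P_\ell=\sum_g\omega_gr_g$ and with holding at the two ends. Put $\Lambda_\ell=\log\big(P_\ell/(1-P_\ell)\big)$.

**Lemma 10.** There is an absolute constant $C_0$ such that, with probability at least $1/2$, every interval $I$ of levels satisfies $|\sum_{\ell\in I}\Lambda_\ell|\le C_0$.

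*Proof.* With $s_g=(\alpha_g+\beta_g)/2$, define

$$
B_\ell=\frac1b\sum_g(1+\gamma_g)(\alpha_g-\beta_g)(1-s_g+s_g^2),\qquad Y_\ell=B_\ell(1-\bar\gamma).
$$

We have

$$
2(2P_\ell-1)=\frac1{1+\bar\gamma}\cdot\frac1b\sum_g(1+\gamma_g)\frac{\alpha_g-\beta_g}{1+s_g},
\qquad
\Lambda_\ell=2(2P_\ell-1)+O\big((2P_\ell-1)^2\big).
$$

Both $|s_g|$ and $|\bar\gamma|$ are at most $1/2$. Expanding the two denominators, and using $2|B_\ell|\bar\gamma^2\le B_\ell^2+\bar\gamma^4$, gives

$$
|\Lambda_\ell-Y_\ell|\le CZ_\ell,\qquad Z_\ell=B_\ell^2+\bar\gamma^4+\frac1b\sum_g(\alpha_g^4+\beta_g^4). \tag{18}
$$

As polynomials in the errors, $Y_\ell$ has degree at most five and $Z_\ell$ has degree at most eight. We need only the means of the $Z_\ell$ and the fourth moments of sums of the $Y_\ell$. By admissibility, we may compute these as if the errors were independent and identically distributed.

Under that law, each of $\alpha_g$, $\beta_g$ and $\bar\gamma$ has second moment at most $\delta^2/b$ and fourth moment at most $3\delta^4/b^2$. Exchanging the potentiating and depressing errors of a gateway changes the sign of its summand in $B_\ell$. These summands are therefore centered, and $\mathbb EY_\ell=0$. They are also independent and bounded by $C|\alpha_g-\beta_g|$. Hence

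$$
\mathbb EZ_\ell\le C\delta^2/b^2\le C/L,\qquad \mathbb EY_\ell^4\le C\delta^4/b^4\le C/L^2 .
$$

Different levels involve disjoint sets of errors, so

$$
\mathbb E\Big(\sum_{\ell\in I}Y_\ell\Big)^4\le C\,(|I|/L)^2 . \tag{19}
$$

Pad the list of levels with zero terms until its length is a power of two. At dyadic scale $n$ there are $2^n$ intervals, each of length at most $4L2^{-n}$. By (19), the largest absolute sum at this scale has mean at most $C2^{-n/4}$.

Every interval is a disjoint union of dyadic intervals, at most two from each scale. Summing over scales gives $\mathbb E\max_I|\sum_IY_\ell|\le C$. By (18), the same bound holds for $\Lambda_\ell$ with a larger constant. Markov's inequality completes the proof. $\square$

### S4.2 The signal

*Proof of Theorem 3.* Let $\tau$ be finite and fix the errors. Write $v_\ell$ for the value of $u$ at hub $\ell$, with $v_{L+1}=v_L$ and $v_{-L}=v_{1-L}$.

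**Reduction to the hubs.** Every state has exit rate at least $1/8$. By (15), $u_i$ therefore differs by at most $16/\tau$ from the mean of $u$ after the next transition.

Here $c_e=\pm1$, so (5) and (14) give

$$
A(\tau)=2\sum_{e\text{ depressing}}\phi_e(u_i-u_j).
$$

For a depressing transition out of gateway $g$ at level $\ell$,

$$
u_i-u_j=r_g(v_{\ell+1}-v_{\ell-1})+O(1/\tau).
$$

Let $J_\ell$ be the equilibrium rate of arrivals at hub $\ell$. The depressing flux out of gateway $g$ is $J_\ell\omega_g(1-r_g)$. Since $\sum_e\phi_e\le\tau$, we obtain

$$
A(\tau)=2\tau\sum_{\ell=1-L}^{L-1}(\chi_\ell+\chi_{\ell+1})(v_{\ell+1}-v_\ell)+O(1), \tag{20}
$$

where $\chi_\ell=J_\ell\sum_g\omega_gr_g(1-r_g)$ lies between $3J_\ell/16$ and $1$.

**Signs of the increments.** Let $1\le\ell<\ell'\le L$. A synapse starting at hub $\ell'$ remains strong until the time $T$ at which it first reaches hub $\ell$. Because the recall time is exponential,

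$$
1-v_{\ell'}=\mathbb E[e^{-T/\tau}]\,(1-v_\ell). \tag{21}
$$

Here and in the rest of this proof, expectations involving $T$ are over the dynamics at fixed errors. Equation (21) shows that $v$ is nondecreasing on the strong side. The same argument applied to $1+v$ shows that it is nondecreasing on the weak side.

At the center, $v_1=P_1v_2+(1-P_1)v_0+O(1/\tau)$ and $v_2\ge v_1$. It follows that $v_1-v_0\ge-C/\tau$. We may therefore replace every increment in (20) by its positive part, at a total cost of $O(1)$. In particular,

$$
A(\tau)\ge-C\quad\text{for all errors}. \tag{22}
$$

**The favorable event.** Now assume the event of Lemma 10. Flux balance gives $J_\ell P_\ell=J_{\ell+1}(1-P_{\ell+1})$, so all the $J_\ell$ are within a constant factor of one another. A step from hub to hub has mean duration at most $24$, so $\sum_\ell J_\ell\ge1/24$. Hence $\chi_\ell\ge c/L$ for every $\ell$.

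By (22), we may assume that $L$ exceeds any chosen absolute constant. Define a scale on the strong hubs by $y_L=0$, $y_{L-1}=1$ and

$$
(1-P_\ell)(y_{\ell-1}-y_\ell)=P_\ell(y_\ell-y_{\ell+1}),\qquad1<\ell<L .
$$

Its increments lie between $e^{-C_0}$ and $e^{C_0}$. Along the hub chain, $y$ has zero drift at the interior levels and vanishes at the top level. Until hub $1$ is reached, the mean of $y^2$ therefore grows by at most $C$ per step. Starting from hub $L$, the probability of reaching hub $1$ within $n$ steps is thus at most $Cn/L^2$.

Choose an integer $n$ with $cL^2\le n\le L^2$ for which this probability is at most $1/4$. Each step uses at least one plasticity event, and the probability of more than $n$ events by time $n/4$ is at most $1/4$. The passage time $T$ from hub $L$ to hub $1$ therefore exceeds $n/4$ with probability at least $1/2$. Since $L^2\le\tau$,

$$
1-\mathbb Ee^{-T/\tau}\ge\theta,\qquad\theta=cL^2/\tau\le1 .
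$$

By (21), $v_L-v_1\ge\theta(1-v_1)$. In the same way, $v_0-v_{1-L}\ge\theta(1+v_0)$. Consequently

$$
\sum_\ell(v_{\ell+1}-v_\ell)_+\ge\theta\big[(1-v_1)+(v_1-v_0)+(1+v_0)\big]=2\theta .
$$

Equation (20) now gives $A(\tau)\ge cL-C$ on an event of probability at least $1/2$. Together with (22), this proves the theorem for finite $\tau$. The case $\tau=\infty$ follows by bounded convergence, since (6) and (7) bound $|A(\tau)|$ by four times the number of states. $\square$

## S5 The envelope and the cost of sparse wiring

We first record a bound for a two-state synapse. Let potentiation and depression be equally frequent, and let each switch the weight in its own direction with probability $1/2$. The two actual rates $\kappa_\pm$ then lie in $[1/8,3/8]$. For $\tau\ge1$,

$$
A(\tau)=\frac{4\kappa_+\kappa_-}{(\kappa_++\kappa_-)(\tau^{-1}+\kappa_++\kappa_-)}\ge\frac17 . \tag{23}
$$

*Proof of Theorem 4.* The upper bound follows from (3), (6), the bounds $V\le\min\{\sqrt\tau,2M\}$ of §S1, and Theorem 2.

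For the lower bound, take

$$
L=\big\lfloor\min\{\sqrt\tau,\ M_\delta/12\}\big\rfloor,\qquad b=\lceil\delta\sqrt L\,\rceil .
$$

If $L\ge1$, the layered model has at most $6Lb\le6L+6\delta L^{3/2}\le M$ states. When $L$ exceeds a suitable absolute constant, Theorem 3 gives $\mathbb EA(\tau)\ge c\min\{\sqrt\tau,M_\delta\}$ under every admissible law. Otherwise $\min\{\sqrt\tau,M_\delta\}$ is bounded by an absolute constant, and (23) suffices. $\square$

*Proof of Theorem 5.* An irreducible model with at least two states has no more states than transitions. Thus $|A(\infty)|\le4D$ by (6) and (7).

Write $\bar w=\mathbf p\mathbf w$. Differentiating $\mathbf p\mathbf W=0$ gives

$$
\frac{\partial\bar w}{\partial\log\kappa_e}=\mathbf p_i\kappa_e\int_0^\infty\nabla_e\big(e^{t\mathbf W}\mathbf w\big)\,dt .
$$

The limit of (5) is therefore

$$
A(\infty)=\sum_ec_e(1+\xi_e)\frac{\partial\bar w}{\partial\xi_e}.
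$$

Let $\mu$ be the stated density. It vanishes at $\pm\delta$ and satisfies $\int(\mu')^2/\mu=\pi^2/\delta^2$. Put $\psi=((1+x)\mu)'/\mu$. Then

$$
\mathbb E\psi(\xi_e)=0,\qquad\|\psi(\xi_e)\|_2\le1+\frac{3\pi}{2\delta}\le\frac6\delta .
$$

We now use the Cramér–Rao argument, a continuous counterpart of the bound on the steepness of a relay network in [11]. Integration by parts, independence and $|\bar w|\le1$ give

$$
|\mathbb EA(\infty)|=\Big|\mathbb E\Big[\bar w\sum_ec_e\psi(\xi_e)\Big]\Big|\le\frac{12\sqrt D}\delta .
$$

Conversely, the layered model with $b=\lceil\delta\sqrt L\rceil$ has at most $8Lb^2\le16L+16\delta^2L^2$ transitions. Take

$$
L=\Big\lfloor\tfrac1{32}\min\{D,\ \sqrt D/\delta\}\Big\rfloor ,
$$

so that this number is at most $D$. Apply Theorem 3 when $L$ exceeds a suitable absolute constant, and (23) otherwise. $\square$
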